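\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[top=1in,bottom=1in,left=1.3in,right=1.3in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\um}{\underline{m}}
\newcommand{\uF}{\underline{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cp}{\mathbb{C}^{+}}
\newcommand{\one}{\mathbf{1}}

\title{The number of spectral bands of large dimensional general
information-plus-noise type matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $C_n=\frac1N T_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2}$, where $X_n$ is
$n\times N$ with i.i.d.\ standardized entries, $T_n$ commutes with $R_nR_n^*$,
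and $n/N\to c>0$. Suppose that the limiting joint law of the eigenvalues of
$\frac1NR_nR_n^*$ and $T_n$ has compact support in $[0,\infty)\times(0,\infty)$,
with $k$ connected components. We ask how many components, or bands, the positive
part of the limiting spectrum of $C_n$ can have. Without signal, or with white
noise, the answer is $k$. We show that in general there are at most $k(k+1)/2$
bands, and that this number is attained for every $k$ and every $c\le1$. If the
limiting noise variances differ by a factor of at most $\kappa$ and $c\le 1$, the
maximum is $k$ for $\kappa\le3$, is $2k-1$ for $3<\kappa\le5$, and is $rk+O(r^2)$
for $2r-1<\kappa\le2r+1$. The same odd integers govern outliers. One added row,
with signal orthogonal to the others, can create $r\ge2$ outliers in previously
empty gaps only if its noise variance exceeds $2r-1$ times the smallest limiting
one.
\end{abstract}

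\noindent\textbf{Keywords:} Information-plus-noise matrix, Limiting spectral
distribution, Spectral gap, Outlier, Loewner matrix

\section{Introduction}

For an $n\times n$ Hermitian matrix, the empirical spectral distribution (ESD)
is the probability measure with mass $1/n$ at each eigenvalue. A weak limit $F$
of a sequence of ESDs is called a limiting spectral distribution (LSD). It is
usually described through its Stieltjes transform
\[
m_F(z)=\int\frac{dF(\lambda)}{\lambda-z},\qquad z\in\Cp=\{z:\Im z>0\}.
\]
We write $S_F$ for the support of $F$. The connected components of
$S_F\cap(0,\infty)$ will be called the \emph{bands} of $F$, and their number is
denoted by $M(F)$. They correspond to the clusters seen in a histogram of the
nonzero eigenvalues.

In the two classical models of large dimensional statistics, sampling can merge
clusters but cannot create new ones. For the sample covariance matrix
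$\frac1NT_n^{1/2}X_nX_n^*T_n^{1/2}$, the analysis of Silverstein and Choi
\cite{SC} shows that $M(F)$ is at most the number of components of the limiting
spectrum of $T_n$. For the information-plus-noise matrix
$\frac1N(R_n+\sigma X_n)(R_n+\sigma X_n)^*$ of Dozier and Silverstein
\cite{DS1,DS2}, the same holds with $\frac1NR_nR_n^*$ in place of $T_n$; see
Capitaine \cite[Theorem 1.3]{Cap} for $n\le N$.

Zhou, Bai and Hu \cite{ZBH} combined the two models into
\[
C_n=\frac1NT_n^{1/2}(R_n+X_n)(R_n+X_n)^*T_n^{1/2},
\]
with $T_n$ and $R_nR_n^*$ commuting. The population is now described by a law
$H$ in the plane, the limiting law of the paired eigenvalues $(s,t)$ of
$\frac1NR_nR_n^*$ and $T_n$. They proved that when $n/N\to c$, the Stieltjes
transform $m$ of the LSD and an auxiliary function $g$ satisfy
\begin{equation}\label{sys}
m=\int\frac{dH(s,t)}{D},\qquad g=\int\frac{t\,dH(s,t)}{D},\qquad
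D=\frac{st}{1+cg}-(1+cmt)z+t(1-c).
\end{equation}
A criterion for a point to lie outside $S_F$ was then given in \cite{ZHBS}. The
absence of eigenvalues in the gaps and exact separation were studied in
\cite{BHSZ1,BHSZ2}.

These works treat one gap at a time. Bounds on the number of bands are known for
other models, such as separable covariance matrices \cite[Proposition 3.3]{CH}
and free additive convolutions \cite{MS}. For the general Dyson equation, Alt,
Erd\H{o}s and Kr\"uger \cite[Proposition 2.6]{AEK} express the mass to the left
of a gap through the signs of the solution in that gap. If $H$ has $k$ atoms of
arbitrary weights, such a formula leaves $2^k$ conceivable sign patterns, and does
not say which of them can occur together.

In this paper we ask how many bands can arise when $H$ is compactly supported in
$\{t>0\}$ and its support has $k$ components. The classical rule fails. For
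$c\le1$ the maximum is exactly $k(k+1)/2$. The rule does hold when the noise
variances differ by a factor of at most $3$, and the constant $3$ is optimal.
Beyond this value, the maximal number of bands per component, in the limit
$k\to\infty$, rises by one each time the ratio of the variances passes an odd
integer. The reason is that a single type of row can place eigenvalues in several
gaps. That one spike may generate several outliers was observed for unitarily
invariant models by Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF}.
For the present model we obtain the sharp bound on the number of outlier
locations of one spike. It involves only a ratio of noise variances, and not the
signal, the aspect ratio or the number of gaps.

Section \ref{main} states the results and Section \ref{proofs} proves them.
Section \ref{example} works out an example at the threshold $3$. Some elementary
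lemmas are collected in the Appendix.

\section{Main results}\label{main}

We work under the following assumptions. The first four are those of \cite{ZBH}.
\begin{itemize}
\item \textbf{Assumption (a)}: $n/N\to c\in(0,\infty)$.
\item \textbf{Assumption (b)}: The entries of the $n\times N$ matrix $X_n$ are
independent copies of a random variable with mean $0$ and variance $1$.
\item \textbf{Assumption (c)}: $R_n$ and $T_n$ are nonrandom, and $T_n$ is
nonnegative definite and commutes with $R_nR_n^*$.
\item \textbf{Assumption (d)}: The empirical law of the paired eigenvalues
$(s,t)$ of $\frac1NR_nR_n^*$ and $T_n$ converges weakly to a probability measure
$H$.
\item \textbf{Assumption (e)}: The support $S_H$ is a compact subset of
$[0,\infty)\times(0,\infty)$.
\end{itemize}
Let $F$ be the LSD of $C_n$, and let $t_-$ and $t_+$ be the smallest and largest
values of $t$ on $S_H$. Put
\[
r(x)=\max\big\{1,\lceil (x-1)/2\rceil\big\}.
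\]
Thus $r(x)=1$ for $x\le3$, and $r(x)=j$ for $2j-1<x\le2j+1$.

\begin{thm}\label{upper}
Under Assumptions (a)--(e), suppose that $S_H$ has $k$ connected components
$K_1,\dots,K_k$, and let $t_i$ be the minimum of $t$ on $K_i$. Then
\[
M(F)\le\min\Big\{\frac{k(k+1)}2,\ \sum_{i=1}^k r(t_i/t_-)\Big\}.
\]
In particular, $M(F)\le k$ if $t_+\le3t_-$.
\end{thm}

For $1\le\kappa\le\infty$, let $M_c(k,\kappa)$ be the largest value of $M(F)$
among the models satisfying (a)--(e), with the given $c$, for which $S_H$ has $k$
components and $t_+/t_-\le\kappa$.

\begin{thm}\label{sharp}
Let $0<c\le1$. Then
\begin{equation}\label{tri}
M_c(k,\infty)=\frac{k(k+1)}2\qquad\text{for all }k\ge1.
\end{equation}
If $1\le\kappa<\infty$, $r=r(\kappa)$ and $k\ge r$, then
\begin{equation}\label{stair}
rk-(r-1)^2\le M_c(k,\kappa)\le rk-(r-1).
\end{equation}
In particular, $M_c(k,\kappa)=k$ for $\kappa\le3$, and $M_c(k,\kappa)=2k-1$ for
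$3<\kappa\le5$. The lower bounds are achieved by laws $H$ with $k$ atoms.

For $c>1$ the upper bounds remain valid, and the lower bounds hold for
$M_c(k+1,\cdot)$. Hence $M_c(k,\kappa)/k\to r(\kappa)$ as $k\to\infty$, for every
$c>0$ and finite $\kappa$.
\end{thm}

For the result on spikes we need more notation. Let
$\um(z)=-(1-c)/z+cm(z)$. This is the Stieltjes transform of
$\uF=(1-c)\delta_0+cF$, the LSD of $\frac1N(R_n+X_n)^*T_n(R_n+X_n)$. Define
\begin{equation}\label{pq}
p(z)=z(1+cg(z)),\qquad q(z)=-p(z)\um(z),\qquad d_z(s,t)=p(z)-st-tq(z).
\end{equation}
We shall see that $p$ and $q$ extend analytically, with real values, to
$(0,\infty)\setminus S_F$, and that $p$ has at most one zero in each interval of
this set. Put
\[
\cG=\{z\in(0,\infty)\setminus S_F:\ p(z)\ne0\}.
\]

\begin{thm}\label{spike}
Under Assumptions (a)--(e), let $s_0\ge0$ and $\tau>0$. The function
$z\mapsto d_z(s_0,\tau)$ has at most $r(\tau/t_-)$ zeros in $\cG$, and they are
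simple. For every $c>0$ and every prescribed value $\tau/t_->3$, the bound is
attained by some finitely supported $H$ and some $s_0$.
\end{thm}

These zeros are the locations of the outliers created by one row of type
$(s_0,\tau)$.

\begin{cor}\label{outliers}
Assume (a)--(e), that $\|T_n\|$ is bounded, and that the last column of $R_n$ is
zero. Form $\widetilde C_n$ by appending the row $(0,\dots,0,\sqrt{Ns_0})$ to
$R_n$, an independent row with the same entry distribution to $X_n$, and the
diagonal entry $\tau$ to $T_n$. Let $J\subset\cG$ be a finite union of disjoint
compact intervals whose endpoints are not zeros of $d_z(s_0,\tau)$. Suppose that,
with probability tending to one, $C_n$ has no eigenvalue in a fixed neighborhood
of $J$. Then, with probability tending to one, the number of eigenvalues of
$\widetilde C_n$ in $J$ equals the number of zeros of $d_z(s_0,\tau)$ in $J$, and
so is at most $r(\tau/t_-)$.
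\end{cor}

Sufficient conditions for the hypothesis on $C_n$ are given in \cite{BHSZ1}.

\begin{remark}
The two sides of \eqref{stair} differ by $(r-1)(r-2)$, which does not depend on
$k$. We do not determine the exact value of $M_c(k,\kappa)$ for
$5<\kappa<\infty$, or for $c>1$.
\end{remark}

\begin{remark}
Section 3 of the preprint \cite{BHSZ2} argues that each gap persists, with the
same proportion of eigenvalues on either side, as $c$ decreases to $0$. For a law
$H$ with $k$ atoms this would allow at most $k$ bands. By Theorem \ref{sharp},
such persistence can therefore fail as soon as $t_+/t_->3$. The counting formula
stated in \cite{BHSZ2} is consistent with Lemma \ref{mass} below, which we prove
directly.
\end{remark}

In what follows, $\langle\varphi\rangle=c\int\varphi\,dH$, the vector of ones is
$\one$, and $A\succeq B$ means that $A-B$ is nonnegative definite.

\section{Proofs of the main results}\label{proofs}

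We use the following result of \cite{ZBH}; see \cite{ZHBS} for a proof covering
every $c>0$. Under (a)--(e), the ESD of $C_n$ converges almost surely to a
probability measure $F$ that depends only on $(c,H)$. Its Stieltjes transform
satisfies \eqref{sys} with an analytic function $g:\Cp\to\Cp$, which is the limit
of $\frac1n\mathrm{tr}\,T_n(C_n-z)^{-1}$ when $\|T_n\|$ is bounded.

Since $F$ can be computed with Gaussian $X_n$ and with bounded $\|T_n\|$ and
$\|R_n\|/\sqrt N$, its support is bounded. Since $R_n$ has rank at most $N$,
\begin{equation}\label{rank}
cH(s>0)\le1 .
\end{equation}
Conversely, every finitely supported $H$ satisfying (e) and \eqref{rank} arises
from diagonal matrices $R_n$ and $T_n$.

\subsection{The gaps as arcs of a plane curve}

The two lemmas of this subsection are versions of known facts. They correspond to
the support criterion of \cite{ZHBS}, whose Cauchy--Schwarz argument we follow,
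and to the band mass formula of \cite{AEK}. We prove them in the form that we
need.

Call $(p,q)\in\mathbb C^2$ a \emph{solution} if $d=p-st-tq$ has no zero on $S_H$
and
\begin{equation}\label{curve}
q=1+\langle st/d\rangle .
\end{equation}
To a solution we attach the number $Z=p(1+\langle t/d\rangle)$ and the function
$f=1+st/d=(p-tq)/d$. By \eqref{rank}, there is a probability measure $\sigma$
that equals $cH$ on $\{s>0\}$ and has its remaining mass at an extra point $*$.
We set $f(*)=1$, so that \eqref{curve} reads $q=\int f\,d\sigma$.

For two solutions, labelled $a$ and $b$, define
\[
P_{ab}=\Big\langle\frac{st}{d_ad_b}\Big\rangle,\quad
Q_{ab}=\Big\langle\frac{st^2}{d_ad_b}\Big\rangle,\quad
V_{ab}=\Big\langle\frac{t^2}{d_ad_b}\Big\rangle,\quad
W_{ab}=\int f_af_b\,d\sigma .
\]
Integrating $f_af_b=f_b+st(p_b-tq_b)/(d_ad_b)$ gives
\begin{equation}\label{W}
W_{ab}=q_b(1-Q_{ab})+p_bP_{ab}.
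\end{equation}
The same holds with $a$ and $b$ exchanged, and therefore
\begin{equation}\label{dq}
(1-Q_{ab})(q_a-q_b)=-P_{ab}(p_a-p_b),\qquad
(1-Q_{ab})(p_aq_b-p_bq_a)=W_{ab}(p_a-p_b).
\end{equation}
From $p_ad_b-p_bd_a=-st(p_a-p_b)-t(p_aq_b-p_bq_a)$ we get
\begin{equation}\label{dZ0}
Z_a-Z_b=(1-Q_{ab})(p_a-p_b)-V_{ab}(p_aq_b-p_bq_a),
\end{equation}
and then, by \eqref{dq},
\begin{equation}\label{dZ}
(1-Q_{ab})(Z_a-Z_b)=\big[(1-Q_{ab})^2-V_{ab}W_{ab}\big](p_a-p_b).
\end{equation}
Let $\bar a$ label the complex conjugate of the solution $a$. We call $a$
\emph{stable} if
\[
Q_{a\bar a}+\sqrt{V_{a\bar a}W_{a\bar a}}<1 .
\]
If $a$ and $b$ are stable, the Cauchy--Schwarz inequality, applied first to the
integrals and then to a sum of two terms, gives
\begin{equation}\label{CS}
|Q_{ab}|+|V_{ab}W_{ab}|^{1/2}<1 .
\end{equation}

\begin{lemma}\label{criterion}
The functions $p$ and $q$ extend analytically, with real values, to
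$(0,\infty)\setminus S_F$, and $p'\ge1$ there. Moreover:
\begin{enumerate}
\item[(i)] For $z\in\Cp\cup\cG$, the pair $(p(z),q(z))$ is a stable solution with
$Z=z$.
\item[(ii)] If $(p_*,q_*)$ is a real stable solution with $p_*\ne0$ and $Z_*>0$,
then $Z_*\in\cG$ and $(p(Z_*),q(Z_*))=(p_*,q_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $z\in\Cp$, the denominator in \eqref{sys} is
\[
D=\frac{st}{1+cg}-tz\um-z=-\frac zp\,d_z(s,t).
\]
As $\Im g>0$ and $\Im(z\um)\ge0$, we have $\Im D\le-\Im z$. So $1/D$ is the
Stieltjes transform of a measure $F_{s,t}$ of mass at most one. By \eqref{sys},
$F=\int F_{s,t}\,dH$, and $g$ is the Stieltjes transform of
$\int tF_{s,t}\,dH\le t_+F$. This gives the analytic extensions. It also gives
$\Im p\ge\Im z$ on $\Cp$, and hence $p'\ge1$ in the gaps.

(i) For $H$-almost every $(s,t)$, the measure $F_{s,t}$ is carried by $S_F$, so
$|D|\ge\mathrm{dist}(z,S_F)$. By continuity this holds on all of $S_H$. Thus
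$|d_z|\ge|p/z|\,\mathrm{dist}(z,S_F)>0$ on $S_H$, for $z\in\Cp$ and, in the
limit, for $z\in\cG$. The second equation of \eqref{sys} says that
$z=p(1+\langle t/d\rangle)$. The first says that
\[
\frac{zq}p=1-c+\Big\langle\frac pd\Big\rangle
=1+\Big\langle\frac{st}d\Big\rangle+q\Big(\frac zp-1\Big),
\]
which is \eqref{curve}.

Now let $z\in\Cp$, take $b=\bar a$ and put $\rho=\Im z/\Im p>0$. Since
$p\bar q-\bar pq=2i|p|^2\Im\um$, equation \eqref{dZ0} gives $1-Q\ge\rho$. Then
\eqref{dZ} gives $(1-Q)^2-VW\ge\rho^2$. This proves stability on $\Cp$. When $z$
approaches a point of $\cG$ vertically, $\rho$ tends to $1/p'>0$, so stability
holds there too.

(ii) The derivative of $q-1-\langle st/d\rangle$ with respect to $q$ is $1-Q>0$.
Near $(p_*,q_*)$ the solutions therefore form an analytic graph over $p$, which
is real for real $p$. Along it $dZ/dp>0$ at $p_*$, by \eqref{dZ}. We obtain
stable solutions that depend analytically on $Z$ near $Z_*$ and are real for real
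$Z$. By \eqref{dq}, \eqref{dZ} and \eqref{CS}, two stable solutions with the same
$Z$ coincide. So for $Z\in\Cp$ these solutions equal $(p(Z),q(Z))$. It follows
that $\um=-q/p$ extends analytically, with real values, across an interval around
$Z_*$. By the inversion formula, this interval misses $S_F$.
\end{proof}

\begin{lemma}\label{mass}
For $z\in\cG$,
\[
\uF((z,\infty))=I_{(p(z)<0)}+cH\{(s,t):d_z(s,t)/p(z)<0\}.
\]
In particular, if $p(z)>0$ then $F([0,z])=H\{d_z>0\}$.
\end{lemma}

\begin{proof}
On $\Cp$, both $p$ and $\ell=d_z/p=1-st/p+t\um$ have positive imaginary part.
With principal logarithms, set
$U=\log p+\langle\log\ell\rangle+(p-z)\um$. Using
$\langle st/\ell\rangle=p(q-1)$ and $\langle t/\ell\rangle=z-p$, we find
\[
U'=\frac{p'}p+(q-1)\frac{p'}p+(z-p)\um'+(p'-1)\um+(p-z)\um'=-\um .
\]
Also $U(iv)-\log(iv)\to0$ as $v\to\infty$. Hence
$U(z)=\int\log(z-\lambda)\,d\uF(\lambda)$. Let $z$ tend to a point of $\cG$ and
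compare imaginary parts.
\end{proof}

\subsection{Sign changes across the gaps}

The main step is the following proposition.

\begin{prop}\label{osc}
Let $s_0\ge0$, $\tau>0$ and let $r\ge2$ be an integer. Suppose that
$z_1<\dots<z_{2r-1}$ are points of $\cG$ at which $d_z(s_0,\tau)$ has the strict
signs $+,-,+,\dots,-,+$. Then $\tau>(2r-1)t_-$.
\end{prop}

We prove it with two Loewner matrices, that is, matrices of divided differences.
Put $\omega=p-q$. When $t\equiv1$, equation \eqref{curve} expresses $q$ through a
Stieltjes transform in the variable $\omega$. The next lemma shows that the
positivity properties which this implies remain true when we only know that
$t\ge1$. Its monotonicity statement extends those of Biane \cite{Biane} and
Capitaine \cite{Cap} for white noise.

\begin{lemma}\label{loewner}
Suppose that $t_-\ge1$. Then $\omega$ is strictly increasing on $\cG$. Moreover,
for any finitely many points $z_a\in\cG$, there are a number $q_0\ge0$ and real
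symmetric matrices $\Pi$ and $\Omega$ such that
\begin{equation}\label{PO}
\Omega_{ab}=q_b+\omega_b\Pi_{ab},\qquad \Pi\succeq0,\qquad
\Omega\succeq q_0\one\one^{\mathsf T},
\end{equation}
and
\begin{equation}\label{diag}
\Pi_{aa}+\frac{\Omega_{aa}-q_0}{\omega_a}<1\qquad\text{whenever }\omega_a>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $B_{ab}=Q_{ab}-P_{ab}=\langle st(t-1)/(d_ad_b)\rangle$. The matrices $P$, $W$
and $B$ are Gram matrices, and $B_{aa}\le Q_{aa}<1$. By \eqref{dZ} and
\eqref{CS}, $p_a-p_b$ has the sign of $z_a-z_b$. By \eqref{dq},
\[
(1-Q_{ab})(\omega_a-\omega_b)=(1-B_{ab})(p_a-p_b).
\]
So $\omega$ is strictly increasing. Identity \eqref{W} can be written as
\begin{equation}\label{W2}
W_{ab}=q_b(1-B_{ab})+\omega_bP_{ab}.
\end{equation}
We set $\Pi_{ab}=P_{ab}/(1-B_{ab})$ and $\Omega_{ab}=W_{ab}/(1-B_{ab})$. These
matrices satisfy the identity in \eqref{PO}, and they are nonnegative definite by
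Lemma \ref{schur}.

To define $q_0$, we add an auxiliary point at which $\omega=0$. For $x\in[0,1]$
let
\[
\varphi_x=\frac{(t-1)x}{st+(t-1)x}\ \text{ on }\{s>0\},\qquad\varphi_x(*)=1 .
\]
The map $x\mapsto\int\varphi_x\,d\sigma$ is continuous from $[0,1]$ to itself.
Let $q_0$ be a fixed point. Put $d_0=-st-(t-1)q_0$ and $f_0=\varphi_{q_0}$, so
that $f_0=1+st/d_0$ on $\{s>0\}$. Define $P_{a0}$, $B_{a0}$ and $W_{a0}$ as
before, the first two by integrals over $\{s>0\}$. They are finite because
$|st/d_0|\le1$. The computation that gave \eqref{W2} now gives
\begin{equation}\label{W0}
W_{a0}=q_0(1-B_{a0})=q_a(1-B_{a0})+\omega_aP_{a0}.
\end{equation}
We claim that
\begin{equation}\label{claim}
\Omega\succeq q_0\one\one^{\mathsf T},\qquad
\int(f_a-f_0)^2\,d\sigma\le W_{aa}.
\end{equation}
If $q_0=0$, then $f_0=0$ $\sigma$-almost everywhere and both statements are
clear. If $q_0>0$, then $|(t-1)/d_0|\le1/q_0$, so $B_{00}$ is finite. The same
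computation gives $W_{00}=q_0(1-B_{00})$. Since $W_{00}\ge q_0^2$, we have
$B_{00}<1$. By Lemma \ref{schur}, $\Omega$ stays nonnegative definite when the
index $0$ is adjoined. All the new entries equal $q_0$, and taking the Schur
complement gives the first statement. The second follows from
\[
\int(f_a-f_0)^2\,d\sigma=W_{aa}-q_0(1-2B_{a0}+B_{00})
\]
and $2B_{a0}\le B_{aa}+B_{00}<1+B_{00}$.

It remains to prove \eqref{diag}. Fix $a$, and write $\pi_a=\Pi_{aa}$ and
\begin{align*}
\alpha&=P_{aa}-P_{a0}=c\int_{s>0}\frac{f_a-f_0}{d_a}\,dH,\\
\beta&=B_{aa}-B_{a0}=c\int_{s>0}\frac{(t-1)(f_a-f_0)}{d_a}\,dH .
\end{align*}
By the Cauchy--Schwarz inequality, \eqref{claim} and stability,
\begin{equation}\label{ab}
|\alpha|+|\beta|\le\sqrt{V_{aa}W_{aa}}<1-Q_{aa}=(1-\pi_a)(1-B_{aa}).
\end{equation}
In particular $0\le\pi_a<1$ and $1-B_{a0}=1-B_{aa}+\beta>0$. By \eqref{W0},
\[
\frac{\Omega_{aa}-q_0}{\omega_a}=\pi_a-\frac{P_{a0}}{1-B_{a0}}
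=\frac{\alpha+\pi_a\beta}{1-B_{aa}+\beta}.
\]
This is less than $1-\pi_a$ exactly when
$\alpha+(2\pi_a-1)\beta<(1-\pi_a)(1-B_{aa})$. Since $|2\pi_a-1|\le1$, that
inequality follows from \eqref{ab}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{osc}]
Multiplying $T_n$ by a constant multiplies $z$, $t$, $p$ and $d$ by that constant,
and leaves $s$ and $q$ unchanged. We may therefore assume that
$\min(\tau,t_-)=1$. As the signs are strict, we may also assume that
$u=s_0\tau>0$. With $\theta=\tau-1$,
\[
d_{z_a}(s_0,\tau)=\omega_a-u-\theta q_a .
\]
If $\theta=0$, this sequence is increasing, contrary to the hypothesis. So
$\theta>0$ and $t_-=1$, and we must show that $\tau>2r-1$.

If $\omega_1\le0$, then $q_1=\Omega_{11}-\omega_1\Pi_{11}\ge0$, which gives
$d_{z_1}(s_0,\tau)<0$. Hence $0<\omega_1<\dots<\omega_{2r-1}$. Put
\[
\zeta_a=\sqrt{\omega_a},\qquad y_a=d_{z_a}(s_0,\tau)/\zeta_a,\qquad
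\gamma=u+\theta q_0>0,
\]
and
\[
L^+_{ab}=1+\theta\Pi_{ab},\qquad
L^-_{ab}=\frac{u+\theta\Omega_{ab}}{\zeta_a\zeta_b},\qquad
E_{ab}=L^-_{ab}-\frac{\gamma}{\zeta_a\zeta_b}.
\]
By Lemma \ref{loewner},
\begin{equation}\label{LE}
L^+\succeq\one\one^{\mathsf T},\qquad E\succeq0,\qquad L^+_{aa}+E_{aa}<\tau .
\end{equation}
The identity in \eqref{PO} becomes $\zeta_bL^+_{ab}-\zeta_aL^-_{ab}=y_b$.
Combining it with the identity obtained by exchanging $a$ and $b$, we get
\begin{equation}\label{Ldiff}
L^+_{ab}-L^-_{ab}=\frac{y_a+y_b}{\zeta_a+\zeta_b}
\end{equation}
for all $a,b$, and for $a\ne b$,
\begin{equation}\label{Loff}
L^+_{ab}=\frac{\zeta_by_b-\zeta_ay_a}{\zeta_b^2-\zeta_a^2},\qquad
L^-_{ab}=\frac{\zeta_ay_b-\zeta_by_a}{\zeta_b^2-\zeta_a^2}.
\end{equation}

We now average over the blocks $I_1=\{1\}$ and $I_j=\{2j-2,2j-1\}$,
$2\le j\le r$. For $j\ge2$ we have $y_{2j-2}<0<y_{2j-1}$. So there are weights
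$\lambda_a>0$, summing to one on each block, such that
$\sum_{a\in I_j}\lambda_ay_a=0$ for $j\ge2$. For these $j$,
\begin{equation}\label{mono}
\sum_{a\in I_j}\lambda_ay_a\psi(\zeta_a)
\ \text{ is $\ge0$ if $\psi$ increases, and is $\le0$ if $\psi$ decreases.}
\end{equation}
For a matrix $A$, write
$\widehat A_{ij}=\sum_{a\in I_i,\,b\in I_j}\lambda_a\lambda_bA_{ab}$. Define the
$r\times r$ matrices
\[
G^+=\widehat{L^+},\qquad G^-=\widehat E+\chi\chi^{\mathsf T},
\]
where
\[
\chi_1=\frac{\sqrt\gamma}{\zeta_1}+\frac{y_1}{\sqrt\gamma},\qquad
\chi_j=\sqrt\gamma\sum_{a\in I_j}\frac{\lambda_a}{\zeta_a}\quad(j\ge2).
\]
Thus $G^-_{ij}=\widehat{L^-}_{ij}$ for $i,j\ge2$. We claim that
\begin{equation}\label{signs}
G^+_{ij}\le0\ \text{ and }\ G^-_{ij}\le0\quad(i<j),\qquad G^+_{jj}\le G^-_{jj}.
\end{equation}

Let $i<j$. On the region $0<\zeta_a<\zeta_b$, each of the functions
$\zeta_a/(\zeta_b^2-\zeta_a^2)$ and $\zeta_b/(\zeta_b^2-\zeta_a^2)$ is positive,
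increasing in $\zeta_a$ and decreasing in $\zeta_b$. In \eqref{Loff}, the terms
containing $y_b$ therefore have a nonpositive average over $b\in I_j$, by
\eqref{mono}. The terms containing $-y_a$ have a nonpositive average over
$a\in I_i$, by \eqref{mono} if $i\ge2$, and because $y_1>0$ if $i=1$. This
settles all off-diagonal entries except $G^-_{1j}$, for which
\[
G^-_{1j}=\sum_{b\in I_j}\lambda_b\frac{\zeta_1y_b}{\zeta_b^2-\zeta_1^2}
-y_1\sum_{b\in I_j}\lambda_b
\Big(\frac{\zeta_b}{\zeta_b^2-\zeta_1^2}-\frac1{\zeta_b}\Big)\le0 .
\]
On the diagonal, \eqref{Ldiff} and \eqref{mono} give
\[
G^+_{jj}-G^-_{jj}=2\sum_{a\in I_j}\lambda_a\sum_{b\in I_j}
\frac{\lambda_by_b}{\zeta_a+\zeta_b}\le0\quad(j\ge2),\qquad
G^+_{11}-G^-_{11}=-\frac{y_1}{\zeta_1}-\frac{y_1^2}\gamma<0 .
\]
This proves \eqref{signs}.

Put $\phi_j=\chi_j^2/G^-_{jj}\in(0,1]$. We have
$G^+\succeq\one\one^{\mathsf T}$ and $G^-\succeq\chi\chi^{\mathsf T}$, so Lemma
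\ref{bessel} gives
\[
\sum_{j=1}^r\frac1{G^+_{jj}}\le1,\qquad\sum_{j=1}^r\phi_j\le1 .
\]
By \eqref{LE}, every entry of the nonnegative definite matrix $L^++E$ is less
than $\tau$. Hence
\[
\tau>G^+_{jj}+\widehat E_{jj}=G^+_{jj}+(1-\phi_j)G^-_{jj}\ge(2-\phi_j)G^+_{jj}.
\]
Dividing by $G^+_{jj}$ and summing over $j$, we obtain
$\tau>2r-\sum_j\phi_j\ge2r-1$.
\end{proof}

\subsection{Completing the proof of the upper bounds}

\begin{proof}[Proof of Theorem \ref{upper}]
Suppose that $F$ has at least $M$ bands. We can choose $0=z_0<z_1<\dots<z_M$ such
that $z_a\in\cG$ and $F((z_{a-1},z_a))>0$ for $a\ge1$. For these $a$ we have
$\uF((z_a,\infty))<1$. By Lemma \ref{mass}, $p(z_a)>0$ and
$F([0,z_a])=H\{d_{z_a}>0\}$.

Choose $s_i$ with $(s_i,t_i)\in K_i$, and put
\[
A_0=\emptyset,\qquad A_a=\{i:d_{z_a}(s_i,t_i)>0\}\quad(a\ge1).
\]
Since $d_{z_a}$ has no zero on $S_H$, its sign is constant on each $K_i$.
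Therefore $\sum_{i\in A_a}H(K_i)$ is strictly increasing in $a$.

In particular, the sets $A_0,\dots,A_M$ are distinct. Each is the sign pattern of
a region cut out of the real $(p,q)$-plane by the $k$ lines $p=s_it_i+t_iq$; for
$A_0$, take $p$ very negative. There are at most $1+k(k+1)/2$ regions, so
$M\le k(k+1)/2$.

Also, each set $A_a\setminus A_{a-1}$ is nonempty. Suppose that a given $i$
belongs to it for $j\ge2$ values $a_1<\dots<a_j$ of $a$. Then $d_z(s_i,t_i)$ has
signs $+,-,\dots,+$ at the points
\[
z_{a_1}<z_{a_2-1}<z_{a_2}<\dots<z_{a_j-1}<z_{a_j}.
\]
Proposition \ref{osc} gives $t_i>(2j-1)t_-$, that is, $j\le r(t_i/t_-)$. This
inequality is trivial for $j\le1$. Summing over $i$ gives
$M\le\sum_ir(t_i/t_-)$.
\end{proof}

One of the $t_i$ equals $t_-$, so the upper bounds in Theorem \ref{sharp} follow,
for every $c>0$.

For the upper bound in Theorem \ref{spike}, note that \eqref{dq} gives $q'\le0$
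on $\cG$. So the derivative $p'-\tau q'$ of $d_z(s_0,\tau)$ is at least one. Each
zero is therefore simple, and the sign changes there from $-$ to $+$. If there
are $j\ge2$ zeros, Proposition \ref{osc} gives $j\le r(\tau/t_-)$.

\subsection{Attaining the bounds}

The examples have a large signal. We first construct them for the limiting form
of \eqref{curve} in this regime.

A \emph{configuration} is a list of triples $(w_i,\mu_i,t_i)$, $1\le i\le k$,
with $w_i,t_i>0$, $\mu_i\in\mathbb R$, and distinct pairs $(\mu_i,t_i)$. For
$(\xi,\eta)\in\mathbb R^2$, put $e_i=\xi-\mu_i-t_i\eta$ and
$\Sigma_j=\sum_iw_it_i^j/e_i^2$. The point $(\xi,\eta)$ is \emph{admissible} if
no $e_i$ vanishes and
\begin{equation}\label{adm}
\eta-\sum_i\frac{w_i}{e_i}=0,\qquad\Sigma_1+\sqrt{\Sigma_0\Sigma_2}<1 .
\end{equation}
Its \emph{pattern} is the vector of signs of the $e_i$. The patterns of a
configuration are those of its admissible points.

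At an admissible point, the left side of the equation in \eqref{adm} has partial
derivatives $\Sigma_0>0$ in $\xi$ and $1-\Sigma_1>0$ in $\eta$. We use two
consequences. First, the point lies on an open arc of admissible points along
which $\xi$ strictly increases and $\eta$ strictly decreases. Second, after a
perturbation of the equation that is small in $C^1$ near the point, there is a
nearby root with the same $\eta$. We then say that the point \emph{persists}.

\begin{lemma}\label{realize}
Suppose that a configuration of $k$ triples has $M+1$ patterns. For each
$c\le1$, there is a law $H$ with $k$ atoms $(s_i,t_i)$ such that $M(F)\ge M$. For
$c>1$, the same holds with one more atom, at $(0,t_1)$.

Suppose in addition that there are $r$ patterns, on the admissible points of each
of which $\xi-\tau\eta$ takes both signs. Then $H$ and $s_0$ can be chosen so
that $d_z(s_0,\tau)$ has at least $r$ zeros in $\cG$.
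\end{lemma}

\begin{proof}
For $\rho>0$, the substitution
$(w_i,\mu_i,\xi,\eta)\mapsto(\rho^2w_i,\rho\mu_i,\rho\xi,\rho\eta)$ preserves
\eqref{adm} and all signs. So we may assume that $\sum_iw_i=\min(c,1)$. For large
$\Lambda$ put
\[
cH=\sum_iw_i\delta_{(s_i,t_i)}+\max(c-1,0)\,\delta_{(0,t_1)},\qquad
s_it_i=\Lambda^2+\Lambda\mu_i .
\]
This law satisfies \eqref{rank}. With $p=\Lambda^2+\Lambda\xi$ and
$q=\Lambda\eta$, we have $d(s_i,t_i)=\Lambda e_i$ and $d(0,t_1)\sim\Lambda^2$.
Equation \eqref{curve} becomes
\[
\eta-\sum_i\frac{w_i}{e_i}=\frac1\Lambda\Big(1+\sum_i\frac{w_i\mu_i}{e_i}\Big).
\]
Near an admissible point, as $\Lambda\to\infty$, we have uniformly
$Q\to\Sigma_1$, $\Lambda^2V\to\Sigma_2$, $\Lambda^{-2}W\to\Sigma_0$ and
$Z/p\to1$. So any finitely many admissible points persist as real stable
solutions with $p>0$ and $Z>0$. By Lemma \ref{criterion}(ii), they correspond to
points of $\cG$.

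Let $z<z'$ be two of these points. If $[z,z']$ misses $S_F$, then $p>0$ on it.
Thus $[z,z']\subset\cG$, and the two patterns agree. Points with $M+1$ different
patterns are therefore separated by at least $M$ bands.

Conversely, if the two patterns agree, then $F((z,z'])=0$ by Lemma \ref{mass},
and again $[z,z']\subset\cG$. For $s_0\tau=\Lambda^2$ we have
$d(s_0,\tau)=\Lambda(\xi-\tau\eta)$. The intermediate value theorem gives a zero
for each of the $r$ patterns.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{stair} and of sharpness in
Theorem \ref{spike}]
For $r=1$, take the triples $(w,i,1)$, $1\le i\le k$. For $0\le j\le k$, the
equation in \eqref{adm} has a root with $\xi-\eta=j+\frac12$. For small $w$ these
roots are admissible, and they have $k+1$ different patterns.

Now let $r\ge2$ and $\tau>2r-1$. Let $\Phi$ be a monic polynomial of degree $r$
with distinct real zeros $x_1,\dots,x_r$ whose sum is zero. The zeros
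$\mu_1,\dots,\mu_{r-1}$ of $\Phi'$ interlace them, and
\[
\frac{r\Phi(x)}{\Phi'(x)}=x-\sum_{i=1}^{r-1}\frac{b_i}{x-\mu_i},\qquad
b_i=\frac{r}{\sum_j(\mu_i-x_j)^{-2}}>0 .
\]
At $x=x_j$ the left side vanishes and has derivative $r$. Hence
\[
\sum_i\frac{b_i}{x_j-\mu_i}=x_j,\qquad\sum_i\frac{b_i}{(x_j-\mu_i)^2}=r-1 .
\]
Consider the $r-1$ triples $(b_i/(\tau-1),\mu_i,1)$ and the $r$ points given by
$\eta_j=x_j/(\tau-1)$ and $\xi_j=\tau\eta_j$. At the $j$th point
$e_i=x_j-\mu_i$, the equation in \eqref{adm} holds, and
\[
\Sigma_0=\Sigma_1=\Sigma_2=\frac{r-1}{\tau-1}<\frac12 .
\]
So the $r$ points are admissible, and their patterns differ by interlacing. On
the arc through each of them, $\xi-\tau\eta$ takes all values in some interval
$(-\varepsilon,\varepsilon)$. The second part of Lemma \ref{realize} now
completes the proof of Theorem \ref{spike}.

Next take $\tau=\kappa$. Add $k-r+1$ triples $(w,\mu,\tau)$ with distinct values
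$\mu\in(-\varepsilon,\varepsilon)$. The new lines $\xi-\tau\eta=\mu$ cut each of
the $r$ arcs into $k-r+2$ open pieces. Choose a point in each piece. For small
$w$, all these points persist and remain admissible. This gives $r(k-r+2)$
patterns, and Lemma \ref{realize} gives at least $r(k-r+2)-1=rk-(r-1)^2$ bands.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{tri}]
We first note that, in any configuration, every sufficiently small $\eta\ne0$
occurs at an admissible point where all $e_i$ have the sign of $\eta$. Indeed, on
the half-line of values of $\xi$ where all $e_i$ have that sign,
$|\sum_iw_i/e_i|$ takes every positive value. At the resulting root
$w_i/|e_i|\le|\eta|$, so each $\Sigma_j$ is $O(\eta^2)$.

By Lemma \ref{realize}, it suffices to prove the following statement for every
$k\ge1$.
\begin{quote}
There is a configuration of $k$ triples with $1+k(k+1)/2$ patterns, of which
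$k-1$ occur at admissible points with $\eta=0$.
\end{quote}
The case $k=1$ follows from the first paragraph. Assume the statement for $k$.

A pattern occurring with $\eta=0$ contains both signs, by \eqref{adm}. Consider
the $k-1$ such patterns, together with the pattern $(-,\dots,-)$. If $\delta>0$
is small, each of these $k$ patterns occurs at an admissible point with
$\eta=-\delta$. It therefore also occurs on both sides of the line
$\eta=-\delta$. Choose a finite set $\mathcal X$ of admissible points off this
line that contains two such points for each of the $k$ patterns, the $k-1$ points
with $\eta=0$, and one point for every other pattern. Fix $w>0$ so small that
\[
\Sigma_1+\sqrt{\Sigma_0\big(\Sigma_2+w(\eta+\delta)^{-2}\big)}<1
\qquad\text{on }\mathcal X .
\]

Add the triple $(w,\delta\tau,\tau)$, so that $e_{k+1}=\xi-\tau(\eta+\delta)$,
and let $\tau\to\infty$. Near $\mathcal X$, the new term $w/e_{k+1}$ tends to
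zero in $C^1$. The new contributions to $\Sigma_0$, $\Sigma_1$ and $\Sigma_2$
tend to $0$, $0$ and $w(\eta+\delta)^{-2}$. For large $\tau$, the points of
$\mathcal X$ therefore persist as admissible points with the same $\eta$, and
$e_{k+1}$ has the sign of $-(\eta+\delta)$. They give $1+k(k+1)/2+k$ patterns.

None of these patterns is $(+,\dots,+)$. Indeed, at a point of $\mathcal X$ with
$e_1,\dots,e_k>0$ we have $\eta>0$, and so $e_{k+1}<0$. By the first paragraph
the pattern $(+,\dots,+)$ occurs as well. The total is $1+(k+1)(k+2)/2$.

We still need one more pattern with $\eta=0$. Put $\eta=0$ and
$\xi=\delta\tau x$, and let $\bar w=\sum_{i\le k}w_i$. Locally uniformly for
$x\in(0,1)$,
\[
\delta\tau\sum_{i\le k+1}\frac{w_i}{e_i}\longrightarrow
\frac{\bar w}x-\frac w{1-x}.
\]
The limit changes sign at $x=\bar w/(\bar w+w)$, so for large $\tau$ there is a
root near this value. At that root every $|e_i|$ is of order $\tau$. Thus
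$\Sigma_0=O(\tau^{-2})$, $\Sigma_1=O(\tau^{-1})$ and $\Sigma_2=O(1)$, and the
root is admissible. Its pattern $(+,\dots,+,-)$ differs from the other $k-1$
patterns with $\eta=0$, whose first $k$ entries contain both signs. This
completes the induction, and the proof of Theorem \ref{sharp}.
\end{proof}

\subsection{Proof of Corollary \ref{outliers}}

We use the usual determinant argument for finite rank perturbations, as in
\cite{BGN}. Let $Y=N^{-1/2}T_n^{1/2}(R_n+X_n)$ and $G=(Y^*Y-z)^{-1}$. The nonzero
eigenvalues of $\widetilde C_n$ are those of $Y^*Y+vv^*$, where
\[
v=\sqrt{s_0\tau}\,\mathbf e_N+\sqrt{\tau/N}\,x,
\]
$\mathbf e_N$ is the last coordinate vector and $x^*$ is the new row of noise.
Outside the spectrum of $Y^*Y$, these eigenvalues are the zeros of $1+v^*Gv$,
counted with multiplicity.

Fix $z\in\Cp$. By Lemma \ref{quad}, $x^*Gx/N\to\um$ in probability. The two mixed
terms in $v^*Gv$ have second moment $O(1/N)$. The last column of $Y$ is
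$h=N^{-1/2}T_n^{1/2}X_n\mathbf e_N$, and the Schur complement formula gives
\[
G_{NN}=-\frac1{z\big(1+h^*(C_n-hh^*-z)^{-1}h\big)} .
\]
Removing $hh^*$ changes $\mathrm{tr}\,T_n(C_n-z)^{-1}$ by at most
$\|T_n\|/\Im z$ \cite[Lemma 2.6]{SB}. So Lemma \ref{quad} gives
$G_{NN}\to-1/p$. Altogether, in probability,
\[
1+v^*Gv\longrightarrow1-\frac{s_0\tau}p+\tau\um=\frac{d_z(s_0,\tau)}{p(z)} .
\]
The limit has no nonreal zeros.

Consider the closed discs whose diameters are the intervals of $J$. With
probability tending to one, the functions $1+v^*Gv$ are analytic and bounded by a
constant on a fixed neighborhood of these discs. Vitali's theorem, applied along
almost surely convergent subsequences, shows that the convergence is uniform on
the discs, in probability. Hurwitz's theorem and Theorem \ref{spike} finish the
proof.\qed

\section{An example}\label{example}

The threshold $3$ can be checked by hand. Let $c=1$ and $H=\delta_{(3,1)}$. In
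terms of $\omega=p-q$, the real solutions are given by
\[
q=\frac\omega{\omega-3},\qquad Z=\frac{\omega(\omega-2)^2}{(\omega-3)^2},
\]
and stability means that $3+|\omega|<(\omega-3)^2$. By Lemma \ref{criterion},
$\cG$ corresponds to $\omega\in(0,1)\cup(6,\infty)$, and $F$ has the single band
$[1/4,\,32/3]$. For a row of type $(s_0,\tau)$,
\[
d_z(s_0,\tau)=\omega-s_0\tau-\frac{(\tau-1)\omega}{\omega-3}.
\]
Evaluating this at $\omega=0$, $1$ and $6$, we see that it has a zero on each
side of the band exactly when
\[
\max\{0,\,8-2\tau\}<s_0\tau<\frac{\tau+1}2 .
\]
Such an $s_0$ exists if and only if $\tau>3$.

For $(s_0,\tau)=(1/4,4)$ the zeros are at $\omega=(7\pm\sqrt{37})/2$, that is, at
$z\approx0.169$ and $z\approx10.757$. Now give this type a small mass, taking
\[
H=(1-\varepsilon)\delta_{(3,1)}+\varepsilon\delta_{(1/4,4)}.
\]
Four stable solutions, one on each side of each zero, persist for small
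$\varepsilon$. By Lemma \ref{mass}, the distribution function of $F$ takes the
values $0$, $\varepsilon$, $1-\varepsilon$ and $1$ at the corresponding points.
With Theorem \ref{upper}, this shows that the two types of rows produce exactly
three bands, of masses $\varepsilon$, $1-2\varepsilon$ and $\varepsilon$.

\appendix
\section{Appendix}

The following lemmas are standard.

\begin{lemma}\label{schur}
If $A$ and $B$ are real nonnegative definite matrices and $B_{aa}<1$ for all $a$,
then the matrix with entries $A_{ab}/(1-B_{ab})$ is nonnegative definite.
\end{lemma}

\begin{proof}
We have $|B_{ab}|<1$. Expand in a geometric series and apply the Schur product
theorem to each term.
\end{proof}

\begin{lemma}\label{bessel}
Let $G$ be a real symmetric matrix with nonpositive off-diagonal entries, and
suppose that $G\succeq xx^{\mathsf T}$ for a vector $x$ with positive entries.
Then $\sum_jx_j^2/G_{jj}\le1$.
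\end{lemma}

\begin{proof}
Call the sum $S$, and let $v_j=x_j/G_{jj}>0$. Then
$S^2=(v^{\mathsf T}x)^2\le v^{\mathsf T}Gv\le\sum_jv_j^2G_{jj}=S$.
\end{proof}

\begin{lemma}\label{quad}
Let the entries of $x\in\mathbb C^N$ be independent copies of a random variable
with mean $0$ and variance $1$. Let $A_N$ be independent of $x$, with $\|A_N\|$
bounded by a constant. Then $(x^*A_Nx-\mathrm{tr}A_N)/N\to0$ in probability.
\end{lemma}

\begin{proof}
The off-diagonal part has second moment $O(1/N)$. The diagonal part tends to zero
by truncation of $|x_i|^2$, as in the weak law of large numbers.
\end{proof}

\end{document}
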